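# Privacy, Budgets, and Allocation: The Minimax Regret of Individual-Level Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

When aid is targeted at individuals, each person's outcome reveals something about the welfare of the others. Jacobsen and Kohli showed that $k$ out of $P$ people can be selected under joint $\psi$-zCDP with regret $O\big((\log^{3/2}P+\log P\sqrt{\log(1/\beta)})/\sqrt\psi\big)$, provided the budget may be exceeded with probability $\beta$. We determine the minimax regret of this problem for arbitrary real welfare scores. For $\psi\le1$ and $0\le\beta\le 1/100$ it has order $\min\{P-k,\Phi\}$, where

$$\Phi=\min\left\{\sqrt{\frac{\log(1/\beta)}{\psi}},\ \frac{\log(1+k\psi)}{2\psi}\right\}.$$

The constants in both terms of $\Phi$ are asymptotically exact. Thus the factors of $\log P$ can be removed, and a budget that is never exceeded costs only logarithmic regret. We also close the square-root gap in their bounds for the setting where welfare is costly to measure.

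## 1 Introduction

Many welfare programs rank people by need and serve them until the money runs out. This practice, called individual-level allocation (ILA), ties the outcomes of different people together. Whether one household is served depends on how many others are worse off, so a group of applicants who compare outcomes can learn about somebody outside the group.

Jacobsen and Kohli [1] study how much welfare must be given up to prevent such inferences. The guarantee behind all of their private ILA results is Theorem 12 of [1], with its Corollaries 13 and 14. For arbitrary welfare scores, with probability $1-\beta$, their algorithm stays within budget and has normalized regret at most

$$(1+o(1))\,\frac{3\log^{3/2}P+2\log P\sqrt{\log(2/\beta)}}{\pi\sqrt\psi}.\tag{1}$$

This bound grows with the population and has no accompanying lower bound. It also diverges as $\beta\to0$, which matters to an administrator who has exactly $k$ apartments and cannot promise one more.

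In this paper we find the optimal tradeoff between privacy, regret and the risk of overspending. We begin with known welfare scores (Section 3), where our main result, Theorem 6, replaces (1) by the quantity $\Phi$ above and proves a matching lower bound. We then let the administrator pay for each score (Section 4). There we show that the square-root term in Theorem 16 of [1] is necessary when the sample size is fixed in advance, and that a simple stopping rule reduces it to a constant.

The tradeoff has a phase transition. Lowering $\beta$ raises the regret until $\beta$ reaches $\exp(-\log^2(1+k\psi)/(4\psi))$. Beyond that point, the remaining risk can be eliminated at no first-order cost. Eliminating it requires a different kind of algorithm: publishing a private decision rule for everybody to apply, as in [1], forces linear regret when $\beta=0$.

## 2 Preliminaries

### 2.1 Differential Privacy

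Logarithms are natural, $x_+=\max\{x,0\}$, and $D_\alpha$ is the Rényi divergence of order $\alpha$.

**Definition 1** (zCDP [3] and joint zCDP [1, 4]). A mechanism $M$ is *$\psi$-zCDP* if $D_\alpha(M(x)\|M(x'))\le\alpha\psi$ for all $\alpha>1$ and all inputs $x,x'$ that differ in one entry. A mechanism with one output per person is *jointly $\psi$-zCDP* if, whenever $x,x'$ differ only in entry $i$, the same inequality holds for the outputs of everyone other than $i$.

We use the following facts from [3].

- Adding $\mathcal N(0,\sigma^2)$ noise to a query of sensitivity one is $1/(2\sigma^2)$-zCDP.
- Every $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP.
- Bounds on $D_\alpha$ add under adaptive composition. They are preserved by post-processing and by mixing over data-independent randomness.

A *billboard mechanism* [5] computes a $\psi$-zCDP message $M(x)$ and gives person $i$ the output $f_i(M(x),x_i)$. Any data-independent coins can be included in the message.

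### 2.2 Related Work

#### 2.2.1 Jointly Private Allocation

We use the model of [1], which builds on Shirali, Abebe and Hardt [2]. Jointly private allocation began with Hsu et al. [5] and has been extended to convex programs [6], packing [7] and online allocation [9]. These works satisfy supply constraints approximately or with high probability.

Chen and Chua [8] already obtain bounds with no dependence on the population size. For one resource, their expected optimality gap and constraint violation are $O(\sqrt{\log(1/\delta)}/\varepsilon)$ under joint $(\varepsilon,\delta)$-DP. Their setting is convex, whereas our goods are indivisible and we control the probability of any violation. Dinitz et al. [10, Proposition 7] show that probability-one capacity constraints defeat a class of purely private billboard algorithms for matching. Our Proposition 7 adapts their argument.

#### 2.2.2 Private Lotteries and Private Search

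Angel, Kannan and Ratliff [11] hide the presence of a request by adding dummy requests and serving a random subset. Chen et al. [12] refine that approach. These allocators respect a fixed capacity but do not rank requests by a private value. We borrow the padded lottery from them.

The factor $\log^{3/2}P$ in (1) comes from releasing all prefix sums, a task for which logarithmic losses are unavoidable [14]. Even one quantile over a domain of size $u$ has rank error $\Omega(\sqrt{\log u/\psi})$ [13]. We use noisy binary search, as in [13], but stop it early and tolerate large rank errors among people of nearly equal welfare.

### 2.3 Our Basic Model

Person $i\in[P]$ has welfare $w_i\in[0,1]$, and aid raises it by $\min(1,w_i+\delta_w)-w_i$ for a fixed $\delta_w\in(0,1]$. Dividing this gain by $\delta_w$ gives a *value* $v_i$, which can be any number in $[0,1]$. We work directly with $v$.

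Fix an integer budget $1\le k<P$, and let $\mathrm{OPT}$ be the sum of the $k$ largest values. The *regret* of aiding a set $S$ is $(\mathrm{OPT}-\sum_{i\in S}v_i)_+$. For $|S|\le k$ this is the normalized regret of [1]. The positive part prevents an algorithm from earning negative regret by overspending.

Each person is told whether they belong to $S$. Let $R^*=R^*(P,k,\psi,\beta)$ be the infimum of the worst-case expected regret over jointly $\psi$-zCDP mechanisms with $\mathbb P[|S|>k]\le\beta$ on every input. We write

$$\Phi=\min\left\{\sqrt{\log(1/\beta)/\psi},\ \log(1+k\psi)/(2\psi)\right\},$$

where the first term is infinite if $\beta=0$. Throughout, $0<\psi\le1$.

## 3 Private Allocation when Welfare is Known

### 3.1 Upper Bounds

Algorithm 1 privately divides the population into four priority classes and then holds a lottery with a secret capacity. Its *soft* mode may overspend, and its *hard* mode may not. Write $c(x)=|\{i:v_i>x\}|$.

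> **Algorithm 1: Jointly $\psi$-zCDP ILA by lottery**
>
> **Input:** values $v$; budget $k$; privacy parameter $\psi$; parameters $\gamma\in(0,1/4]$ and $h\ge0$; a mode.
>
> Set $\kappa=(1-\gamma)^4\psi$ and $N=\lceil400\gamma^{-5/2}\psi^{-1/2}\rceil$.
>
> In soft mode, given $\beta\in(0,1)$, set $m=\lceil\sqrt{\log(1/\beta)/\kappa}\,\rceil$ and $\eta=0$.
>
> In hard mode, set $m=\lceil\log(1+k\psi)/(2\kappa)\rceil$ and $\eta=e^{-2\kappa m}$.
>
> 1. Start with $l=0$ and $r=1$. In round $j=1,2,\dots$, let $\mu=(l+r)/2$, $\sigma_j=j/\sqrt{\gamma\psi}$ and $b_j=(j+h)\sigma_j$. Compute $\tilde c=c(\mu)+Z_j$ with $Z_j\sim\mathcal N(0,\sigma_j^2)$. Stop if $|\tilde c-k|\le b_j$ or $b_j\ge P$. Otherwise set $l=\mu$ if $\tilde c>k$, and $r=\mu$ if $\tilde c<k$.
> 2. Form four classes, with values in $(r,1]$, $(\mu,r]$, $(l,\mu]$ and $[0,l]$. Add $N$ dummies to each. Shuffle each class uniformly and concatenate them, in this order, into a queue.
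> 3. Delete each real person from the queue independently with probability $\eta$.
> 4. Let $I=\{k-m-N+1,\dots,k-m\}$. Draw an integer $J$ with probability $q(j)\propto\exp(-\kappa\,\mathrm{dist}(j,I)^2)$. The range is $\mathbb Z$ in soft mode and $\{j\in\mathbb Z:j\le k\}$ in hard mode.
> 5. Aid the real people among the first $J$ entries of the queue (nobody if $J\le0$).

One person shifts the capacity available to the others by at most one, and the randomness of $J$ hides this shift. In hard mode there is a difficulty at the edge of the support, since seeing $k$ other people served proves that person $i$ took no slot. Step 3 supplies an explanation for this event, of probability $\eta$, whatever the value of $v_i$. The privacy loss at the edge is then at most $\log(1/\eta)$, and the margin $m$ makes the edge rare enough to afford it.

**Lemma 2.** Algorithm 1 is jointly $\psi$-zCDP in both modes, even if $(l,\mu,r)$ is published.

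**Lemma 3.** In soft mode, $\mathbb P[|S|>k]\le\beta$. In hard mode, $|S|\le k$ always.

**Theorem 4** (Regret of Algorithm 1). With $h=0$, the expected regret on every input is at most $m+k\eta+7N$. In hard mode, $k\eta\le1/\psi$.

The same analysis gives a guarantee in the form of (1).

**Corollary 5** (High-probability regret). Let $0<\beta\le1/2$, and run soft mode with $\gamma=1/4$ and $h=\sqrt{2\log(1/\beta)}$. On every input, with probability at least $1-\beta$, the allocation is within budget and has regret $O(\sqrt{\log(1/\beta)/\psi})$.

### 3.2 The Minimax Regret

Our main result shows that these expected-regret bounds cannot be improved.

**Theorem 6** (Minimax regret of private ILA).

(a) There are absolute constants $c_0,C_0>0$ such that, for all $1\le k<P$, $0<\psi\le1$ and $0\le\beta\le1/100$,
$$c_0\min\{P-k,\Phi\}\le R^*\le C_0\min\{P-k,\Phi\}.$$

(b) Along any sequence of such parameters with $\beta\to0$, $k\psi\to\infty$ and $(P-k)/\Phi\to\infty$,
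$$R^*=(1+o(1))\,\Phi.$$

For example, if $\psi$ is fixed, $k\le P/2$ and overspending is forbidden, then $R^*\sim\log k/(2\psi)$ as $k\to\infty$. Billboard mechanisms do exponentially worse.

**Proposition 7.** If $k\le P/2$, every $\psi$-zCDP billboard mechanism that never exceeds the budget has worst-case expected regret at least $k/100$.

### 3.3 Asymptotic Regimes

Let $k\le P/2$ and $\beta^*=\exp(-\log^2(1+k\psi)/(4\psi))$. Theorem 6 distinguishes three cases.

- **Moderate risk, $\beta\ge\beta^*$.** The regret has order $\sqrt{\log(1/\beta)/\psi}$, whatever the size of the program.
- **Negligible risk, $\beta<\beta^*$, with $k\psi>1$.** The regret has order $\log(1+k\psi)/\psi$, and hard mode attains it with no risk at all.
- **Negligible risk with $k\psi\le1$.** The regret has order $k$. Nearly efficient targeting therefore needs $k\gg1/\psi$ under a hard budget, compared with $k\gg1/\sqrt\psi$ for constant $\beta$.

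## 4 Paying to Observe Welfare

Now suppose that observing a value costs $\lambda\in(0,1]$, aiding a person costs $1$, and total spending is limited to $k$. Unobserved people may also be aided. Put

$$t=\frac{k}{P\lambda+k},\qquad L=k(1-t)=t\lambda P=\frac{P\lambda k}{P\lambda+k}.$$

Theorem 16 of [1] treats *fixed-size* strategies, which choose the sample before seeing any values. Sampling is worthwhile when $\lambda<1-k/P$. In that range, the theorem places the non-private minimax regret between $L-1/4$ and $L+O(\sqrt P)$. We also consider *sequential* strategies, which decide after each observation whether to continue.

Our strategy observes people in uniformly random order. Call a person *eligible* if $v_i>t$. Let $T(n)$ be $\lambda n$ plus the number of eligible people among the first $n$. Stop at the first $n=n^\circ\ge0$ with $n=P$ or $T(n)>k-1-\lambda$. Then aid the observed people of highest value, up to $\lfloor k-\lambda n^\circ\rfloor$ of them.

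**Theorem 8.**

(a) This strategy has expected regret at most $L+4$ on every input.

(b) Fix $p\in(0,1)$ and $0<\lambda<1-p$, and let $P\to\infty$ with $k=pP$. Every sequential strategy has worst-case expected regret at least $L-O(1)$. Every fixed-size strategy has worst-case expected regret at least $L+\Omega(\sqrt P)$. The implied constants depend only on $p$ and $\lambda$.

The minimax regret is therefore $L+\Theta(\sqrt P)$ for fixed-size sampling and $L\pm O(1)$ for sequential sampling. The gain survives the privacy constraint.

**Corollary 9.** For $0\le\beta\le1/100$, there is a jointly $\psi$-zCDP sequential strategy that overspends with probability at most $\beta$ and has expected regret at most
$$L+O\!\left(\Phi+\frac{\log(2/\lambda)}{\sqrt\psi}\right).$$
The implied constant is absolute, and the set of sampled people may be published.

Compared with Corollary 17 of [1], this bound has neither the square-root terms nor the factors of $\log P$, and it allows $\beta=0$.

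## 5 Discussion

### 5.1 On Our Modeling Choices

Algorithm 1 needs an administrator who keeps the lottery secret. In hard mode it also denies aid to each person, however needy, with probability $\eta\le1/(1+k\psi)$. The utilitarian objective charges little for this, but other objectives may charge more. Our value of $N$ is chosen to keep the proof short and is large, so we do not claim a numerical advantage over [1] at practical population sizes.

### 5.2 Conclusion and Future Work

With known welfare, Theorem 6 settles the price of joint zCDP for ILA, including its leading constant. With costly observations, Theorem 8 settles the order of the second term in the non-private regret. We have not shown that the privacy term in Corollary 9 is optimal. Sharp bounds for unit-level allocation and for learned welfare scores are also left open.

# Appendices

## A Useful Technical Results

The first lemma is a form of the standard probability-preservation inequality [16]. Write $u(x)=\sqrt{\log(1/x)}$, with $u(0)=\infty$.

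**Lemma 10.** If $D_\alpha(Q\|Q')\le\alpha\psi$ for all $\alpha>1$, then $u(Q'(E))\le u(Q(E))+\sqrt\psi$ for every event $E$.

*Proof.* Hölder's inequality gives $Q(E)\le(e^{\alpha\psi}Q'(E))^{1-1/\alpha}$. Let $z=u(Q'(E))$. The cases $z\le\sqrt\psi$ and $z=\infty$ are immediate. Otherwise, taking $\alpha=z/\sqrt\psi$ gives $u(Q(E))^2\ge(z-\sqrt\psi)^2$. ∎

The second lemma checks all Rényi orders through a single sum.

**Lemma 11.** Let $Q,Q'$ be distributions on $\mathbb Z$ with the same support, and let $\ell_j=\log(Q(j)/Q'(j))$ on that support. Let $\psi'>0$, $\gamma\in(0,1)$ and $\phi=(1-\gamma)\psi'$. If
$$\sum_j\max\{Q(j),Q'(j)\}\,\ell_j^2\exp\!\left(\frac{(|\ell_j|-\phi)_+^2}{4\phi}\right)\le2\gamma\psi',$$
then $D_\alpha(Q\|Q')\le\alpha\psi'$ for all $\alpha>1$.

*Proof.* Put $a=\alpha-1$ and $H(x)=e^{ax}-1+a(e^{-x}-1)$. Since $\sum_jQ(j)e^{-\ell_j}=1$,
$$e^{aD_\alpha(Q\|Q')}=1+\sum_jQ(j)H(\ell_j).$$
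We have $H(0)=H'(0)=0$. For $x$ between $0$ and $\ell_j$,
$$Q(j)H''(x)=a^2Q(j)e^{ax}+aQ(j)e^{-x}\le a\alpha\max\{Q(j),Q'(j)\}\,e^{a|\ell_j|}.$$
The AM–GM inequality gives $a|\ell_j|\le a\alpha\phi+(|\ell_j|-\phi)_+^2/(4\phi)$. With $y=a\alpha\psi'$, Taylor's theorem and the hypothesis now yield
$$e^{aD_\alpha(Q\|Q')}\le1+\gamma y\,e^{(1-\gamma)y}\le1+e^y-e^{(1-\gamma)y}\le e^y.\qquad∎$$

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 2

Step 1 has at most $P$ rounds, and its privacy cost is at most $\sum_j\gamma\psi/(2j^2)\le\gamma\psi$. By composition, it suffices to fix $(l,\mu,r)$ and show that the remaining steps are jointly $\psi'$-zCDP, where $\psi'=(1-\gamma)\psi$. Put $\phi=(1-\gamma)\psi'$. Then
$$\kappa=(1-\gamma)^2\phi,\qquad \phi\ge\psi/2,\qquad \psi/4\le\kappa\le\psi.$$

**Reduction to one integer.** Fix a person $i$. Let $\omega$ be the queue after Step 3, with $i$ removed if present. The law of $\omega$ does not depend on $v_i$, so we condition on it.

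Let $\Pi$ be the position of $i$ in the queue, with $\Pi=\infty$ if $i$ was deleted, and let $F(j)=\mathbb P[\Pi\le j\mid\omega]$. If present, $i$ is uniform over at least $N+1$ slots of their class. Hence, whatever $v_i$ is,
$$0\le F(j)\le1-\eta,\qquad 0\le F(j+1)-F(j)\le1/N.\tag{2}$$

The other people who receive aid are the real people among the first $K=J-\mathbf 1[\Pi\le J]$ entries of $\omega$. The conditional law of $K$ is
$$Q_F(j)=q(j)(1-F(j))+q(j+1)F(j+1).$$
It remains to verify the hypothesis of Lemma 11 for $Q_F$ and $Q_{F'}$, where $F$ and $F'$ both satisfy (2).

**Pointwise bounds.** Let $\bar q(j)=\max\{q(j),q(j+1)\}$. The two weights in $Q_F(j)$ sum to a number in $[1,1+1/N]$, so
$$\min\{q(j),q(j+1)\}\le Q_F(j)\le(1+1/N)\,\bar q(j).\tag{3}$$
In hard mode we also have $\eta q(k)\le Q_F(k)\le q(k)$, and $Q_F(j)=0$ for $j>k$. Thus $Q_F$ and $Q_{F'}$ have the same support. By (3), it is enough to prove
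$$\sum_j\bar q(j)\,\ell_j^2\exp\!\left(\frac{(|\ell_j|-\phi)_+^2}{4\phi}\right)\le\gamma\psi'.\tag{4}$$

Our choice of $N$ gives $1/N\le\sqrt\psi$ and $1/(4\gamma\phi N^2)\le\log2$. If $j$ and $j+1$ both lie in $I$, then $|\ell_j|\le1/N$. These indices contribute at most $2/N^2\le\gamma\psi/400$ to (4).

For any other $j$, let $d\ge0$ be the smaller of the distances from $j$ and $j+1$ to $I$. Each $d$ arises at most twice. The normalizing constant of $q$ is at least $N$. Together with (3), this gives
$$\bar q(j)\le e^{-\kappa d^2}/N,\qquad|\ell_j|\le\kappa(2d+1)+1/N.$$
These bounds also hold at $j=k$ in hard mode, where $d=m$ and $|\ell_k|\le\log(1/\eta)=2\kappa m$.

**Summation.** We have $\ell_j^2\le(2\kappa d+2\sqrt\psi)^2\le8\psi(1+\kappa d^2)$. Using $\kappa\le\phi$ and $(x+y)^2\le x^2/(1-\gamma)+y^2/\gamma$,
$$\frac{(|\ell_j|-\phi)_+^2}{4\phi}\le\frac{(2\kappa d+1/N)^2}{4\phi}\le(1-\gamma)\kappa d^2+\log2.$$
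The corresponding term of (4) is therefore at most
$$\frac{16\psi}{N}(1+\kappa d^2)e^{-\gamma\kappa d^2}\le\frac{32\psi}{\gamma N}e^{-\gamma\kappa d^2/2}.$$
Moreover, $\sum_{d\ge0}e^{-\gamma\kappa d^2/2}\le1+\sqrt{\pi/(2\gamma\kappa)}\le4/\sqrt{\gamma\psi}$. These terms thus total at most $256\sqrt\psi/(\gamma^{3/2}N)\le256\gamma\psi/400$. The left side of (4) is at most $257\gamma\psi/400<\tfrac34\gamma\psi\le\gamma\psi'$. ∎

### B.2 Proof of Lemma 3

We always have $|S|\le J_+$, which settles hard mode. In soft mode, $J>k$ implies $\mathrm{dist}(J,I)>m$, and
$$\mathbb P[\mathrm{dist}(J,I)>m]\le\frac2Ne^{-\kappa m^2}\sum_{d\ge1}e^{-\kappa d^2}\le\frac{\beta\sqrt\pi}{N\sqrt\kappa}\le\frac\beta{100}.\tag{5}$$
∎

### B.3 Proof of Theorem 4

Let $A$ consist of the first $k$ real people in the queue before Step 3, and let $\Gamma=\mathrm{OPT}-\sum_{i\in A}v_i$. Regard all the $Z_j$ as drawn in advance. We claim that
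$$\Gamma\le\sup_j\max\left\{(|Z_j|-b_j)_+,\ 2^{-j}(b_j+|Z_j|)\right\}.\tag{6}$$

Consider the class containing the $k$th real person. Sorting by value respects the order of the classes, so $A$ can be made optimal by swaps inside this class. The number of swaps is at most the number of its real members inside $A$, and at most the number outside $A$. Each swap gains at most the width of the class. There are three cases.

- *The class is $(r,1]$.* Then $r<1$, so $r$ was set in some round $j$ with $c(r)+Z_j<k-b_j$. There are at most $c(r)-k\le(|Z_j|-b_j)_+$ swaps.
- *The class is $[0,l]$.* If $l=0$, then $\Gamma=0$. Otherwise $l$ was set in some round $j$ with $c(l)+Z_j>k+b_j$. There are at most $k-c(l)\le(|Z_j|-b_j)_+$ swaps.
- *The class is $(\mu,r]$ or $(l,\mu]$.* Its width is $2^{-j}$, where $j$ is the last round. There are at most $|c(\mu)-k|$ swaps, and either stopping condition gives $|c(\mu)-k|\le b_j+|Z_j|$.

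This proves (6). A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-x)_+\le e^{-x^2/2}$ for $x\ge0$. For $h=0$, bounding the supremum by a sum gives
$$\mathbb E\Gamma\le\frac1{\sqrt{\gamma\psi}}\sum_{j\ge1}\left(je^{-j^2/2}+2^{-j}(j^2+j)\right)\le\frac9{\sqrt{\gamma\psi}}\le N.$$

Let $B$ be the number of members of $A$ deleted in Step 3, so that $\mathbb EB=k\eta$. The other members of $A$ occupy positions at most $k+4N$. Hence the regret is at most
$$\Gamma+B+4N+(k-J)_+.\tag{7}$$
Finally,
$$\mathbb E(k-J)_+\le m+N+\frac1N\sum_{d\ge1}de^{-\kappa d^2}\le m+N+\frac1{N\kappa}\le m+2N.$$
Adding these bounds proves the first claim. In hard mode $\eta\le1/(1+k\psi)$, so $k\eta\le1/\psi$. ∎

### B.4 Proof of Corollary 5

The probability that $|Z_j|>b_j$ for some $j$ is at most $\sum_je^{-(j+h)^2/2}\le\beta\sum_je^{-j^2/2}\le0.76\beta$. By (5), with probability at least $1-\beta$, no such $j$ exists and $\mathrm{dist}(J,I)\le m$.

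On this event, $k-2m-N\le J\le k$, and (6) gives $\Gamma\le\sup_j2^{1-j}b_j\le(3+h)/\sqrt{\gamma\psi}$. Substituting in (7), with $B=0$, finishes the proof. ∎

### B.5 Proof of Theorem 6

#### B.5.1 Upper Bounds

For (a), aiding a fixed set of $k$ people has regret at most $P-k$. Now take $\gamma=1/4$ in Theorem 4. For $\beta>0$, soft mode has regret $O(\sqrt{\log(1/\beta)/\psi})$. For $k\psi\ge1$, hard mode has regret $O(\log(1+k\psi)/\psi)$. For $k\psi<1$, aiding nobody has regret at most $k=O(\log(1+k\psi)/\psi)$.

For (b), the hypotheses imply $\Phi\sqrt\psi\to\infty$, so $N=o(\Phi)$ for each fixed $\gamma$. Use soft mode if the first term of $\Phi$ is the smaller one. Otherwise use hard mode, in which case $1/\psi=o(\Phi)$. Theorem 4 gives $\limsup R^*/\Phi\le(1-\gamma)^{-4}$, and we let $\gamma\to0$.

#### B.5.2 Lower Bound in (a)

Take an admissible mechanism with worst-case expected regret $R$. Randomly relabeling the population preserves privacy, the budget guarantee and the regret bound. We may therefore assume that the mechanism is symmetric. We use inputs in $\{0,1\}^P$ and call people of value one *needy*.

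Start with a set $G$ of exactly $k$ needy people. At most $R$ of them are unaided in expectation. Let $d=\lfloor\min\{P-k,\Phi\}/200\rfloor$, and note that $d\le k$.

**Case $d\ge1$.** Suppose that $R\le d/4$. The event $E$ that at most $d/2$ members of $G$ are unaided then has probability at least $1/2$. Make $d$ more people needy, one at a time, and let $\mathbb P'$ refer to the final input. The event $E$ does not involve the outputs of these newcomers. Applying Lemma 10 $d$ times gives
$$\mathbb P'[E]\ge\exp\!\big(-(\sqrt{\log2}+d\sqrt\psi)^2\big)\ge\tfrac14e^{-2d^2\psi}.\tag{8}$$

Under $\mathbb P'$, condition on $|S|\le k$. At least $d$ needy people are unaided; choose $d$ of them uniformly. By symmetry, this is a uniform $d$-subset of the $k+d$ needy people. On $E$ it contains at least $d/2$ newcomers, which has probability at most $2^d(d/k)^{d/2}$ by a union bound. Thus
$$e^{2d^2\psi}\,\mathbb P'[E]\le\beta e^{2d^2\psi}+\left(4de^{4d\psi}/k\right)^{d/2}.$$

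The first term is at most $\sqrt\beta\le1/10$ by the choice of $d$. For the second, put $x=k\psi$, so that $4d\psi\le\log(1+x)/100$. Since $\sqrt{1+x}\,\log(1+x)\le x$, we get $4de^{4d\psi}/k\le1/100$. The second term is therefore also at most $1/10$. This contradicts (8), so $R>d/4\ge\min\{P-k,\Phi\}/1600$.

**Case $d=0$.** It suffices to prove $R\ge e^{-4}$. Add one needy person. By symmetry, all of $G$ is now aided with probability at most $\beta+1/(k+1)\le0.51$. On the original input, some member of $G$ is unaided with probability at most $R$. Lemma 10 gives $R\ge\exp(-(u(0.49)+1)^2)\ge e^{-4}$.

#### B.5.3 Lower Bound in (b)

Keep the symmetric mechanism and write $\epsilon=\sqrt\psi$. Let $X_s$ be the number of needy people aided when exactly $s$ are needy. Define
$$f(s,a)=\mathbb P[X_s\ge a],\qquad U(s,a)=u(f(s,a)).$$

**Claim.** Let $1\le a\le s<P$ and $\delta\in(0,1)$. Suppose that $z=U(s,a)+\epsilon$ is finite and that
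$$\theta:=\frac{s+1-a}{s+1}<\frac\delta3\,e^{-2(1+2\delta)\epsilon z}.\tag{9}$$
Then at least one of the following holds:

1. $U(s+1,a+1)\le U(s,a)+(1+\delta)\epsilon$;
2. $U(s+1,a)\le U(s,a)-\delta\epsilon$.

*Proof of the claim.* Add one needy person, and consider the event that at least $a$ of the original $s$ are aided. Given $X_{s+1}=a$, the newcomer is unaided with probability $\theta$. Lemma 10 therefore gives
$$(1-\theta)f(s+1,a+1)+\theta f(s+1,a)\ge e^{-z^2}.$$
Put $y=2\epsilon z$. If both alternatives fail, then
$$f(s+1,a+1)\le e^{-(z+\delta\epsilon)^2}\le e^{-z^2-\delta y},$$
$$f(s+1,a)\le e^{-(z-(1+\delta)\epsilon)_+^2}\le e^{-z^2+(1+\delta)y}.$$
Hence $1\le(1-\theta)e^{-\delta y}+\theta e^{(1+\delta)y}$. Rearranging,
$$\theta\ge\frac{e^{\delta y}-1}{e^{(1+2\delta)y}-1}\ge\frac{\delta}{1+2\delta}\,e^{-(1+2\delta)y},$$
which contradicts (9). This proves the claim.

Now suppose that $R\le(1-\zeta)\Phi$ along a subsequence, for some fixed $\zeta\in(0,1)$. Fix $\delta>0$ with
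$$(1+2\delta)(1+\delta)(1-\zeta/2)<1-\zeta/4.$$
Implied constants below depend only on $\zeta$ and $\delta$. Let $g=\lfloor(1-\zeta/2)\Phi\rfloor\le k/2$. Markov's inequality gives $f(k,k-g)\ge\zeta/2$.

Start a walk at $(s,a)=(k,k-g)$. While $a\le k$ and the claim applies, move to $(s+1,a+1)$ if alternative 1 holds, and to $(s+1,a)$ otherwise. There are at most $g+1$ moves of the first kind. Throughout the walk, therefore,
$$U(s,a)\le\bar U:=u(\zeta/2)+(1+\delta)\epsilon(g+1).$$
Since $\epsilon\Phi\to\infty$ and $\epsilon\le1$, we eventually have
$$(1+2\delta)(\bar U+\epsilon)\le(1-\zeta/4)\,\epsilon\Phi.\tag{10}$$
Because $U\ge0$, there are at most $\bar U/(\delta\epsilon)=O(\Phi)$ moves of the second kind.

We check that, far enough along the subsequence, the claim applies at every visited point with $a\le k$. First, $s-k=O(\Phi)$, so $s<P$. Second, $0\le s-a=O(\Phi)$, so
$$\theta=O(\Phi/k)=O\big(\log(1+k\psi)/(k\psi)\big).$$
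By (10) and $2\psi\Phi\le\log(1+k\psi)$, the right side of (9) is at least $\frac\delta3(1+k\psi)^{-1+\zeta/4}$. As $k\psi\to\infty$, condition (9) holds.

The walk thus ends at a point with $a=k+1$, where
$$\beta\ge f(s,k+1)\ge e^{-\bar U^2}.$$
But (10) gives $\bar U<\epsilon\Phi\le\sqrt{\log(1/\beta)}$. This is a contradiction, including when $\beta=0$. ∎

### B.6 Proof of Proposition 7

Let $C=\{i:f_i(M(v),1)=1\}$ be the set of people who would be aided if they were needy. The map $v\mapsto C$ is $\psi$-zCDP. On the all-ones input, $S=C$, so $|C|\le k$ almost surely. By Lemma 10, the same holds on every input. Symmetrize this map as in B.5.2.

Suppose the worst-case expected regret is at most $k/100$, and take an input with $k$ needy people. Each of them belongs to $C$ with probability at least $0.99$. Since $|C|\le k$ and $P-k\ge k$, each other person belongs to $C$ with probability at most $0.01$.

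Exchanging the values of a needy person and another person changes two entries. Lemma 10 then gives $u(0.01)\le u(0.99)+2$. This is false, since the left side exceeds $2.14$ and the right side is below $2.11$. ∎

## C Missing Proofs from Section 4

For $\lambda n\le k$, let $V(n)$ be the largest total value of at most $\lfloor k-\lambda n\rfloor$ people among the first $n$ observed. The stopping rule ensures that
$$T(n^\circ)\le k,\qquad\text{and}\qquad T(n^\circ)>k-2\ \text{ if }n^\circ<P.\tag{11}$$
In particular, the strategy of Theorem 8 aids every eligible person it observes.

### C.1 Proof of Theorem 8

#### C.1.1 Upper Bound

We may assume $k>4$. Let $C=T(P)$, which does not depend on the order. If $C\le k-2$, everyone is observed. The allocation then omits $\lceil\lambda P\rceil$ of the best $k$ people, each of value at most $t$. Its regret is at most $L+1$.

Suppose that $C>k-2$. Give person $i$ an arc of length $\lambda+\mathbf 1[v_i>t]\le2$. Arrange these arcs in uniformly random cyclic order on a circle of circumference $C$. Pick a uniform point $x$ on the circle, and let $i_0$ be the person whose arc contains it. The identity of $i_0$ is independent of the cyclic order. We can therefore generate a uniform observation order by listing the others clockwise from $i_0$ and inserting $i_0$ at a uniform position.

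The arc of a given eligible person lies inside $[x,x+k-2]$ with probability $(k-3-\lambda)/C\ge(k-4)/C$. When it does, $T$ is at most $k$ at that person's position, even after inserting $i_0$. So that person is observed and aided.

Let $\Sigma\le C$ be the total value of the eligible people. We split each value at the threshold, as in the usual proof of the prophet inequality [17]:
$$\Sigma=\sum_i(v_i-t)_++t(C-\lambda P)\ge\mathrm{OPT}-kt+tC-t\lambda P=tC-(k-\mathrm{OPT}).$$
Since $\mathrm{OPT}\le k$ and $k-2<C$,
$$\mathbb EV(n^\circ)\ge\frac{k-2}{C}\,\Sigma-2\ge(k-2)t-(k-\mathrm{OPT})-2\ge\mathrm{OPT}-L-4.$$

#### C.1.2 Lower Bounds

Give value one to a uniformly random set of $k$ people and value zero to the rest. Then $\mathrm{OPT}=k$, and we may assume that the strategy is deterministic. Whoever it chooses to observe, the observed values are distributed as draws without replacement. We continue the draws after it stops.

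Let $A_n$ count the ones among the first $n$ draws. For $n<P$, set
$$\Delta_n=A_n-pn,\qquad M_n=\frac{\Delta_n}{P-n},\qquad r_n=k-\lambda n-A_n.$$
The fraction of ones among the unobserved people is $p-M_n$, so $M_n$ is a martingale of mean zero. Also $|r_n|\le P$. Since $t=p/(\lambda+p)$,
$$r_n=(\lambda+p)(tP-n)-\Delta_n.\tag{12}$$

After stopping at $n$, it is best to aid the observed ones first and spend any remainder on unobserved people. The conditional expected value is therefore at most
$$W_n=A_n+(r_n)_+(p-M_n)-(-r_n)_+.$$
Let $g=\min\{t-p,1-t\}$, which is positive because $0<\lambda<1-p$. The identity $A_n+tr_n=kt+(1-t)\Delta_n$ gives
$$W_n\le kt+(1-t)\Delta_n-g|r_n|+|r_nM_n|.\tag{13}$$

Let $n_1=\lfloor(1+t)P/2\rfloor$, and let $\nu$ be the minimum of $n_1$ and the strategy's stopping time. A run that passes $n_1$ earns at most $k-\lambda n_1$, which equals $W_{n_1}$ unless $r_{n_1}>0$. That exception has probability $O(1/P)$, by (12) and Chebyshev's inequality. The expected value is thus at most $\mathbb EW_\nu+O(1)$.

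Optional stopping gives $\mathbb EM_\nu=0$ and $\mathbb EM_\nu^2\le\mathbb EM_{n_1}^2=O(1/P)$. Using $\Delta_\nu=(P-\nu)M_\nu$ and (12),
$$\mathbb E\Delta_\nu=\mathbb E[(tP-\nu)M_\nu]=\frac{\mathbb E[(r_\nu+\Delta_\nu)M_\nu]}{\lambda+p}\le\frac{\mathbb E|r_\nu M_\nu|}{\lambda+p}+O(1).$$
For any constant $a$, we have $a|r_\nu M_\nu|\le\frac g2|r_\nu|+\frac{a^2}{2g}PM_\nu^2$. Substituting in (13) shows that the expected regret is at least
$$L+\frac g2\,\mathbb E|r_\nu|-O(1).$$
This proves the bound for sequential strategies.

For a fixed-size strategy, $\nu\le n_1$ is deterministic. If $\nu\le tP/2$, then $\mathbb Er_\nu\ge k/2$. Otherwise $A_\nu$ is hypergeometric with variance $\Theta(P)$, and Stirling's formula bounds each of its point masses by $O(P^{-1/2})$. In both cases $\mathbb E|r_\nu|=\Omega(\sqrt P)$. ∎

### C.2 Proof of Corollary 9

Let $\epsilon=\sqrt\psi$, $b=\lceil1/\epsilon\rceil$ and $n_{\max}=\min\{P,\lfloor k/\lambda\rfloor\}$. Observe people in a public uniformly random order. Call the positive multiples of $b$ up to $n_{\max}$ *checkpoints*.

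Draw $\xi\sim\mathrm{Lap}(2/\epsilon)$ once. At each checkpoint $j$, draw a fresh $\xi_j\sim\mathrm{Lap}(4/\epsilon)$, put $e_j=\xi_j-\xi$, and stop if $T(j)+e_j\ge k$. If no test succeeds, stop at $n_{\max}$. Call the resulting sample size $n$. This is AboveThreshold on queries of sensitivity one, which is $\epsilon$-DP [15, Theorem 3.23] and hence $\psi/2$-zCDP.

Next, run the mechanism of Theorem 6(a) on the sample, with budget $\lfloor k-\lambda n\rfloor$, privacy parameter $\psi/2$ and risk $\beta$. If that budget is zero or at least $n$, aid nobody or the whole sample, respectively. Composition gives joint $\psi$-zCDP. The strategy overspends with probability at most $\beta$, and its expected shortfall from $V(n)$ is $O(\Phi)$.

It remains to compare $V(n)$ with $V(n^\circ)$. Define
$$\Xi=\max_j\big(2|e_j|-\lambda|j-n^\circ|\big)_+,$$
where $j$ ranges over the checkpoints, and $\Xi=0$ if there are none.

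**If $n<n^\circ$,** the test succeeded at $n$. By (11),
$$\lambda(n^\circ-n)\le k-T(n)\le|e_n|,$$
so $k-T(n)\le\Xi$. The eligible people among the first $n$ are all affordable at time $n$. The set attaining $V(n^\circ)$ contains them and at most $k-T(n)$ other people. Hence $V(n)\ge V(n^\circ)-\Xi$.

**If $n>n^\circ$,** then $V(n)\ge V(n^\circ)-\lambda(n-n^\circ)-1$. Let $j$ be the largest multiple of $b$ strictly below $n$. If $j>n^\circ$, the test failed at $j$, and (11) gives $\lambda(j-n^\circ)\le|e_j|+2$. It follows that $\lambda(j-n^\circ)\le\Xi+4$, which also holds if $j\le n^\circ$. Hence $V(n)\ge V(n^\circ)-\Xi-b-5$.

Finally, $\mathbb Ee^{\epsilon|e_j|/8}\le3$ and $\epsilon b\ge1$, so
$$\mathbb Ee^{\epsilon\Xi/16}\le1+6\sum_{d\ge0}e^{-\lambda d/16}=O(1/\lambda).$$
Jensen's inequality gives $\mathbb E\Xi=O(\log(2/\lambda)/\epsilon)$. Combining this with Theorem 8(a) completes the proof. ∎
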